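# Sharp minimax inequalities for harvesting biological resources with uncertain heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust harvesting of a heterogeneous population, nature distorts the distribution of body weights at an entropic cost, and the manager receives a concave utility of the harvested biomass. Nature's problem is nonconvex, so the min–max value can exceed what any harvesting plan guarantees. We determine how large this gap can be for convex, non-selective harvesting problems with non-negative concave utilities. If the weights of an individual at different dates are positively associated, some plan guarantees 1/2 of the min–max value. If growth curves do not cross, the fraction is 2/3, and it is 3/4 when demand is also elastic. Under association and elastic demand, doubling the entropy penalty raises the guarantee at least as much as revealing the true distribution. All four constants are optimal, and none depends on the horizon or the number of traits. The gap vanishes under elastic demand and a log-concavity condition on the log-weights. The inequalities allow a single distortion to persist through the season. They apply to monotone stochastic growth and to mortality that decreases with size.

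**Keywords**

Robust harvesting; heterogeneity; Isaacs condition; minimax inequality; positive association; size-dependent mortality

# 1. Introduction

## 1.1 Research background

Individuals in a fish stock grow differently, and the distribution of their growth curves is estimated from small samples. Yoshioka [1] formulated the resulting management problem as a multiplier robust control problem [2]. Nature reweights the growth curves and pays a Kullback–Leibler penalty, while the manager collects a concave utility of the catch. For square-root utility, the min–max problem leads to a Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation with an explicit Hamiltonian.

In that order of play, the manager responds to the distortion and therefore knows it. A manager who is uncertain about the distribution faces the max–min problem. Nature minimizes a concave utility plus a convex penalty, so the usual minimax theorems do not identify the two values. This is the possible failure of the Isaacs condition discussed in Section 2.4.2 and Remarks 2 and 4 of [1]. It leaves open whether the min–max value says anything about what can be guaranteed. The same paper defers size-dependent mortality, growth noise, and statistical learning to future work.

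Subsequent studies compute a worst-case mean weight separately from the harvesting decision [3,4] or incorporate the size spectrum into a time-inconsistent control problem [5]. More general saddle-point theorems for objectives that are nonlinear in a distribution assume that the adversary's problem is convex [6,7]. Aigner et al. [8] interpret the minimax gap as the value of information about the distribution, and give conditions under which it vanishes for objectives linear in that distribution. In two-stage robust optimization, static and adjustable decisions have been compared using the geometry of the uncertainty set [9,10]. To our knowledge, none of these results bounds the gap in the harvesting game.

## 1.2 Research objective and contribution

Our objective is to find the best universal bounds between the max–min value $\Phi^-(\mu)$ and the min–max value $\Phi^+(\mu)$, where $\mu$ weights the entropy penalty.

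We treat two kinds of uncertainty. *Renewed* uncertainty is that of [1], where nature chooses a new distortion at each date. Under *persistent* uncertainty, one distortion of the distribution of life histories applies to the whole season. The latter describes a misspecified cohort. It couples all dates, so the gap cannot be studied one date at a time.

**Table 1** summarizes the results. They assume non-selective harvesting, a convex control problem, and non-negative concave utilities (**Assumption 1**). A utility $U$ is *elastic* if $xU'(x)$ is nondecreasing, as it is for all the power utilities in [1].

**Table 1.** Lower bounds on $\Phi^-(\mu)$ under persistent uncertainty. The constants are optimal. The bounds in the second row also hold under renewed uncertainty, with no structural condition on growth.

| Heterogeneity | Concave utility | Elastic utility |
|---|---|---|
| Associated | $\frac12\Phi^+(\mu)$ | $\Phi^+(\mu/2)$ |
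| Non-crossing | $\frac23\Phi^+(\mu)$ | $\Phi^+(\mu/2)$ and $\frac34\Phi^+(\mu)$ |
| Geometrically log-concave | – | $\Phi^+(\mu)$ |

The proof has two steps. First, association lets nature combine two scenarios into one that is at least as bad as both at every date, for at most the sum of their entropies. Second, a scalar inequality shows that the informed manager's responses to such combinations can be averaged into one good uninformed plan.

The first step is an entropic dual of the Harris inequality [11,12]. Related entropic forms are known for the four functions theorem [13] and the Gaussian correlation inequality [14]. For non-crossing curves, we also use the classical uncrossing of a mixed strategy into a chain [15,16]. The form of our results recalls the factor $4/3$ and the doubling bound for selfish routing [17], and the comparison of Bulow and Klemperer [18]. The contributions here are the scalar inequality, the minimax bounds that follow from it, and their optimality.

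**Section 2** sets up the game, **Section 3** states the results, **Section 4** applies them to fisheries models, and **Section 5** concludes. **Appendix A** contains the proofs and **Appendix B** the extremal examples.

# 2. Mathematical model

## 2.1 Resource dynamics

The dates form a Borel set $\mathbb T\subset[0,T]$ with a finite measure $\lambda$. This covers continuous time, discrete time, and an atom at the terminal date. Individuals are indexed by a probability space $(E,p)$, with expectation $\mathbb E$. The biomass of individual $u$ at date $t$ in the absence of fishing is $X_t(u)\in[0,\infty)$. We assume that $X$ is jointly measurable and $\sup_t\mathbb E X_t<\infty$.

***Definition 1***

*(a) $X$ is **associated** if, for every finite $S\subset\mathbb T$, any two bounded, measurable, coordinatewise nondecreasing functions of $(X_t)_{t\in S}$ have non-negative covariance.*

*(b) $X$ is **non-crossing** if $E$ is a Borel subset of $\mathbb R$ and each $X_t$ is nondecreasing in $u$.*

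*(c) $X$ is **geometrically log-concave** if $X>0$ and, for every finite $S\subset\mathbb T$, the joint distribution function of $(\ln X_t)_{t\in S}$ is log-concave.*

Nondecreasing functions of independent real random variables are associated [12]. In particular, (b) implies (a). The growth curves of [1] are non-crossing.

## 2.2 Model uncertainty

For a probability density $\phi$ with respect to $p$, let $D(\phi)=\mathbb E[\phi\ln\phi]$. We define the mean weight $m_t$ and the penalty $\mathbb D$ as follows.

- Under **persistent** uncertainty, nature chooses one density $\phi$. We set $m_t(\phi)=\mathbb E[\phi X_t]$ and $\mathbb D(\phi)=D(\phi)$.
- Under **renewed** uncertainty, nature chooses a jointly measurable family of densities $\phi=(\phi_t)$. We set $m_t(\phi)=\mathbb E[\phi_tX_t]$ and $\mathbb D(\phi)=\int D(\phi_t)\,\lambda(\mathrm dt)$.

In either case, the admissible set $\mathbb B$ consists of the choices with $\mathbb D(\phi)<\infty$ and $\sup_t m_t(\phi)<\infty$. The set $\mathbb B$ is convex, $m_t$ is affine, and $\mathbb D$ is convex and non-negative.

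## 2.3 Control objective

A plan $c=(c_t)$ harvests the biomass $c_tm_t(\phi)$ at date $t$. Harvesting is thus non-selective. For $\mu>0$, we set

$$
W(c,\phi)=\int U_t\big(c_tm_t(\phi)\big)\,\lambda(\mathrm dt)+G(c),\qquad J_\mu(c,\phi)=W(c,\phi)+\mu\mathbb D(\phi). \tag{1}
$$

The functional $G$ collects the costs and rewards that depend only on the plan. Stock constraints are encoded in the set $\mathbb A$ of admissible plans. The following assumption is in force except in **Proposition 3**.

***Assumption 1***

*(a) $\mathbb A$ is a closed convex subset of $\{c\in L^2(\lambda):0\le c\le C\}$ for some constant $C$. The functional $G:\mathbb A\to\mathbb R$ is bounded, concave, and upper semicontinuous. There is a plan $c^0\in\mathbb A$ with $G(c^0)\ge0$.*

*(b) Each $U_t:[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing. The map $t\mapsto U_t(x)$ is measurable, and $\int U_t(1)\,\lambda(\mathrm dt)<\infty$.*

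In applications, $c^0$ is the plan of not fishing. We call the utility **elastic** if $xU_t'(x)$ is nondecreasing on $(0,\infty)$ for each $t$, where $U_t'$ is the right derivative. Equivalently, $\xi\mapsto U_t(e^\xi)$ is convex. If $U_t'$ is the market price, this says that a larger catch does not reduce revenue.

The lower and upper values are

$$
\Phi^-(\mu)=\sup_{c\in\mathbb A}\inf_{\phi\in\mathbb B}J_\mu(c,\phi)\ \le\ \Phi^+(\mu)=\inf_{\phi\in\mathbb B}\sup_{c\in\mathbb A}J_\mu(c,\phi). \tag{2}
$$

***Remark 1*** A rule that learns from surveys or catches produces, under each $\phi$, a possibly random plan in $\mathbb A$. Its worst-case expected objective is therefore at most $\Phi^+(\mu)$. Our inequalities consequently bound the benefit of every statistical filter.

# 3. Mathematical analysis

## 3.1 Minimax inequalities

***Theorem 1***

*Suppose that the uncertainty is persistent and $X$ is associated, or that the uncertainty is renewed. Then, for every $\mu>0$:*

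*(a) $\Phi^-(\mu)\ge\frac12\Phi^+(\mu)$.*

*(b) If the utility is elastic, then*

$$
\Phi^+(\mu/2)\le\Phi^-(\mu)\le\Phi^+(\mu). \tag{3}
$$

***Theorem 2***

*Suppose that the uncertainty is persistent and $X$ is non-crossing, or that the uncertainty is renewed. Then, for every $\mu>0$:*

*(a) $\Phi^-(\mu)\ge\frac23\Phi^+(\mu)$.*

*(b) If the utility is elastic, then $\Phi^-(\mu)\ge\frac34\Phi^+(\mu)$.*

***Theorem 3***

*Suppose that the uncertainty is persistent, $X$ is geometrically log-concave, and the utility is elastic. Then $\Phi^-(\mu)=\Phi^+(\mu)$ for every $\mu>0$.*

The constants cannot be improved, and neither association nor elasticity can be dropped.

***Proposition 1***

*Consider persistent uncertainty.*

*(a) Neither occurrence of $1/2$ in **Theorem 1** can be increased, even for square-root utility.*

*(b) The constant $2/3$ in **Theorem 2** cannot be increased, even with two dates. The constant $3/4$ and the factor $1/2$ in (3) cannot be increased, even with one date and square-root utility.*

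*(c) Without association, no constants $\theta,\theta'>0$ make $\Phi^-(\mu)\ge\theta'\Phi^+(\theta\mu)$ valid for all problems with square-root utility. Without elasticity, no $\theta>0$ makes $\Phi^-(\mu)\ge\Phi^+(\theta\mu)$ valid for all problems with one date.*

There is also a version for entropy balls. Let $\Psi^\pm(\delta)$ be defined as in (2), with $W$ in place of $J_\mu$ and with nature restricted to $\mathbb D(\phi)\le\delta$.

***Corollary 1***

*Under the hypotheses of **Theorem 1(b)**, $\Psi^+(2\delta)\le\Psi^-(\delta)\le\Psi^+(\delta)$ for every $\delta\ge0$.*

Thus, halving the radius around a given benchmark improves the guarantee at least as much as revealing the true distribution.

## 3.2 Operations on scenarios

A *list* is a finite sequence $\phi^1,\dots,\phi^k$ in $\mathbb B$. We identify it with the step function $\omega\mapsto\phi^\omega$ on $[0,1)$ that takes these values on consecutive intervals of length $1/k$. We write $a\wedge b=\min\{a,b\}$. The first lemma is a standard form of the minimax theorem [19].

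***Lemma 1***

*The suprema in (2) are attained. For every $\varepsilon>0$, there is a list such that*

$$
\int_0^1J_\mu(c,\phi^\omega)\,\mathrm d\omega\le\Phi^-(\mu)+\varepsilon\quad\text{for all }c\in\mathbb A. \tag{4}
$$

For measurable $f:E\to[0,\infty)$, the Gibbs variational formula states that

$$
\Lambda(f):=-\ln\mathbb E e^{-f}=\min_{\psi}\{\mathbb E[\psi f]+D(\psi)\}, \tag{5}
$$

where $\psi$ ranges over all densities. It gives a test for the existence of a scenario with prescribed bounds.

***Lemma 2***

*Consider persistent uncertainty. Let $b:\mathbb T\to[0,\infty)$ be bounded and let $d\ge0$. Suppose that*

$$
\Lambda\Big(\sum_{t\in S}\theta_tX_t\Big)\le\sum_{t\in S}\theta_tb_t+d \tag{6}
$$

*for every finite $S\subset\mathbb T$ and all $\theta_t>0$. Then some $\psi\in\mathbb B$ satisfies $\mathbb D(\psi)\le d$ and $m_t(\psi)\le b_t$ for all $t$.*

***Lemma 3***

*Under the hypotheses of **Theorem 1**, for any $\phi,\phi'\in\mathbb B$ there is $\psi\in\mathbb B$ with*

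$$
m_t(\psi)\le m_t(\phi)\wedge m_t(\phi')\ \text{ for all }t,\qquad \mathbb D(\psi)\le\mathbb D(\phi)+\mathbb D(\phi'). \tag{7}
$$

In the persistent non-crossing case, we may take $p$ to be uniform on $(0,1)$ by composing $X$ with the quantile function of $p$. Indeed, a density on $E$ lifts to $(0,1)$ with the same means and entropy. Conversely, conditional expectation maps a density on $(0,1)$ to one on $E$ with the same means and no greater entropy. The values (2) are therefore unchanged. We make this normalization in the next lemma.

***Lemma 4***

*Under the hypotheses of **Theorem 2**, the list in (4) can be chosen so that $\omega\mapsto m_t(\phi^\omega)$ is nondecreasing for every $t$.*

## 3.3 A two-copy inequality

Let $w$ be a bounded probability density on $[0,1)$ and let $\rho\in(0,1]$. For a step function $m\ge0$ and a bounded measurable function $c\ge0$ on $[0,1)$, set

$$
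\hat m(\tau)=\int_0^1m(\tau)\wedge m(\omega)\,\mathrm d\omega,\qquad \bar c=\int_0^1c(\tau)w(\tau)\,\mathrm d\tau .
$$

***Lemma 5***

*Let $U:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing. The inequality*

$$
\rho\int_0^1U\big(c(\tau)\hat m(\tau)\big)w(\tau)\,\mathrm d\tau\le\int_0^1U\big(\rho\bar c\,m(\omega)\big)\,\mathrm d\omega \tag{8}
$$

*holds in each of the following cases:*

*(a) $U$ is elastic and $\rho w\le1$.*

*(b) $\rho=1/2$ and $w\equiv1$.*

*(c) $m$ is nondecreasing, $\rho=2/3$, and $w(\tau)=\frac{1}{2(1-\tau)^2}\mathbf 1_{[0,2/3]}(\tau)$.*

On the left of (8), the harvest may depend on the scenario $\tau$, but a second, independent scenario lowers the yield. On the right, one harvest is used in all scenarios. This harvest is formed with weights that do not depend on $m$ or $U$, so the same averaging works at every date.

***Proposition 2***

*Take a list satisfying (4). Let $\psi^{\tau,\omega}\in\mathbb B$ depend only on the intervals of the list that contain $\tau$ and $\omega$. Suppose that $m_t(\psi^{\tau,\omega})\le m_t(\phi^\tau)\wedge m_t(\phi^\omega)$ for all $t,\tau,\omega$, and that for some $L>0$,*

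$$
\int_0^1\!\!\int_0^1\mathbb D(\psi^{\tau,\omega})w(\tau)\,\mathrm d\omega\,\mathrm d\tau\le L\int_0^1\mathbb D(\phi^\omega)\,\mathrm d\omega. \tag{9}
$$

*Suppose also that, for each $t$, (8) holds for all $c$ with $U=U_t$ and $m(\omega)=m_t(\phi^\omega)$. Then*

$$
\rho\,\Phi^+\!\Big(\frac{\mu}{\rho L}\Big)\le\Phi^-(\mu)+\varepsilon. \tag{10}
$$

***Remark 2*** The guarantees are achieved by a maximizer of the max–min problem. A best response to the min–max distortion can be much worse, as **Example 2** in **Appendix B** shows.

# 4. Application

## 4.1 The logistic harvesting model

In [1], the uncertainty is renewed, $\lambda$ is Lebesgue measure, and $U_t(x)=\alpha x^\beta$ with $0<\beta<1$. Moreover,

$$
\dot N_t=-R(N_t)N_t-c_t,\qquad N_0=n,\qquad G(c)=h(N_T)-\gamma\int_0^Tc_t\,\mathrm dt .
$$

Here $R$ and $h$ are non-negative, bounded, nondecreasing, and Lipschitz continuous, and harvesting stops when the stock is exhausted. The value function defined in [1] is $\Phi^+$.

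Extend $R$ by $R(0)$ to negative arguments. Then $\mathbb A=\{0\le c\le C:N_T\ge0\}$. Weak convergence of such plans gives uniform convergence of $\int_0^tc_s\,\mathrm ds$, so $N_T$ is weakly continuous in $c$ by Gronwall's inequality.

Suppose that $xR(x)$ is convex and $h$ is concave, as in all the computations of [1]. The average of two trajectories is a subsolution for the averaged plan, so $N_T$ is concave in $c$. Hence **Assumption 1** holds, and

$$
\max\{\Phi^+(\mu/2),\tfrac34\Phi^+(\mu)\}\le\Phi^-(\mu)\le\Phi^+(\mu). \tag{11}
$$

Next, let $H^-_\mu$ and $H^+_\mu$ be the sup–inf and inf–sup Hamiltonians, that is, the two sides of equation (18) of [1]. They are the values of a one-date game with $\mathbb A=[0,C]$ and $G(c)=-(\gamma+z)c$. For every $p$, $\beta$, $t$, and $z$, we obtain a quantitative substitute for the Isaacs condition:

$$
\max\{H^+_{\mu/2},\tfrac34H^+_\mu\}\le H^-_\mu\le H^+_\mu. \tag{12}
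$$

For $\beta\ge1/2$, the convexity conditions on $R$ and $h$ are unnecessary in (3) if the manager can draw a plan by a lottery that nature does not observe.

***Proposition 3***

*In the model of [1] with $1/2\le\beta<1$, without convexity conditions on $R$ or $h$,*

$$
\Phi^+(\mu/2)\le\sup_\Pi\inf_{\phi\in\mathbb B}\int J_\mu(c,\phi)\,\Pi(\mathrm dc)\le\Phi^+(\mu),
$$

*where $\Pi$ ranges over the Borel probability measures on $\mathbb A$.*

## 4.2 Size-dependent mortality and stochastic growth

Let $Y_t$ be the body weight of an individual, with $\sup_t\mathbb EY_t<\infty$. Let its natural death rate $R(t,Y_t)$ be nonincreasing in weight. With an independent unit exponential variable $Z$, put

$$
X_t=Y_t\,\mathbf 1\Big\{\int_0^tR(s,Y_s)\,\mathrm ds<Z\Big\}. \tag{13}
$$

A persistent distortion can now alter the initial size spectrum, growth, and mortality together.

Under a fishing effort $e_t\in[0,\bar e]$, set $y_t=n\exp(-\int_0^te_s\,\mathrm ds)$. Let $c_t=e_ty_t$ for $t<T$ and $c_T=y_T$. Then $c_tm_t(\phi)$ is the catch rate for $t<T$ and the spawning biomass for $t=T$. Take $\lambda$ to be Lebesgue measure plus a unit atom at $T$. The constraints and the linear cost of effort become

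$$
0\le c_t\le\bar e\Big(n-\int_0^tc_s\,\mathrm ds\Big)\ \ (t<T),\qquad c_T=n-\int_0^Tc_s\,\mathrm ds,\qquad G(c)=\gamma\ln(c_T/n).
$$

These satisfy **Assumption 1(a)**. The results apply to the following growth models.

**Several traits.** Suppose that $Y_t$ is nondecreasing in finitely many independent traits. Then (13) is associated and **Theorem 1** applies. An example is logistic growth with independent initial weight, growth rate, and maximum weight, the first being almost surely below the last.

**Growth noise.** Suppose that $Y$ is a non-negative Markov process whose paths can be coupled monotonically in the starting weight, as for the stochastic logistic equation. Then (13) is a Markov process with stochastically increasing transition kernels. Successive quantile transforms express its values at finitely many dates as nondecreasing functions of independent uniform variables. Hence **Theorem 1** applies.

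**One trait.** Suppose that $Y_t(u)$ is non-crossing and only the distribution of $u$ is uncertain. Replace (13) by the expected surviving biomass $Y_t(u)\exp(-\int_0^tR(s,Y_s(u))\,\mathrm ds)$. This is non-crossing, so **Theorem 2** applies.

**Log-concave traits.** Suppose that mortality is known and independent of size, so that $X_t$ is a positive deterministic multiple of $Y_t$. Suppose also that any finitely many $\ln Y_t$ are convex functions of a random vector with a log-concave density. Then $X$ is geometrically log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [20]. For elastic utility, **Theorem 3** therefore covers Gaussian log-weights with any covariance. It also covers the gamma and finite-mean inverse gamma von Bertalanffy models of [4].

## 4.3 Negatively correlated traits

Association may fail if fast growth goes together with a small maximum weight. For Gaussian dependence, the loss is controlled by the covariance matrix.

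***Proposition 4***

*Consider persistent uncertainty. Suppose that each $X_t$ is a coordinatewise nondecreasing function of one nondegenerate Gaussian vector. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of its covariance matrix. Then $\Phi^-(\mu)\ge\frac12\Phi^+(\mu/\kappa)$. If the utility is elastic, then $\Phi^-(\mu)\ge\Phi^+(\mu/(2\kappa))$.*

# 5. Conclusions

In convex, non-selective harvesting problems with associated weights, the min–max value controls the guaranteed value even when the game has no value. The optimal fractions are $1/2$ under association, $2/3$ for non-crossing curves, and $3/4$ for non-crossing curves with elastic utility. With elastic utility, halving the penalty weight turns the min–max value into a lower bound on the guarantee.

We have not treated size-selective gear or density dependence acting through the distorted size spectrum. Efficient computation of the max–min plan under persistent uncertainty is also left open.

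# Appendix A: Proofs

***Proof of Lemma 1***

The set $\mathbb A$ is weakly compact in $L^2(\lambda)$. Since $U_t(x)\le U_t(1)\max\{1,x\}$, the integral in (1) is bounded and norm continuous in $c$ for each $\phi\in\mathbb B$, by dominated convergence. Thus $J_\mu(\cdot,\phi)$ is bounded, concave, and weakly upper semicontinuous. An infimum of upper semicontinuous functions is upper semicontinuous, so both suprema are attained.

Put $\ell=\Phi^-(\mu)+\varepsilon/2$. The compact sets $\{c:J_\mu(c,\phi)\ge\ell\}$, $\phi\in\mathbb B$, have empty intersection. Hence so do finitely many of them, say those for $\phi^1,\dots,\phi^n$. The convex set

$$
\{y\in\mathbb R^n:\text{ for some }c\in\mathbb A,\ y_j\le J_\mu(c,\phi^j)\text{ for all }j\}
$$

is then disjoint from $(\ell,\infty)^n$. Separation gives probability weights $a_j$ with $\sum_ja_jJ_\mu(c,\phi^j)\le\ell$ for all $c$. By boundedness, the weights can be made rational at an additional cost of at most $\varepsilon/2$. Repeating entries gives the list. □

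***Proof of Lemma 2***

Each sublevel set of $D$ is convex, closed, and uniformly integrable, hence weakly compact in $L^1(p)$. Each $m_t$ is weakly lower semicontinuous on densities, being the supremum over $n$ of $\psi\mapsto\mathbb E[\psi(X_t\wedge n)]$. By the finite intersection property, it suffices to satisfy the constraints on a finite set $S$ of dates.

Let $\mathcal C$ be the set of $(x,y)\in\mathbb R^S\times\mathbb R$ for which some density $\psi$ satisfies $m_t(\psi)\le x_t$ on $S$ and $D(\psi)\le y$. It is nonempty, convex, and upward closed. It is closed by the compactness and semicontinuity just noted.

If $(b,d)\notin\mathcal C$, strict separation gives $(\theta,\theta_0)\ge0$ with

$$
\theta\cdot b+\theta_0d<\inf_{(x,y)\in\mathcal C}(\theta\cdot x+\theta_0y).
$$

Since $y\ge0$ on $\mathcal C$, we may increase $\theta_0$ slightly and then normalize it to 1. By (5), the right-hand side is $\Lambda(\sum_t\theta_tX_t)$; the minimizer in (5) is bounded and therefore has finite means. After discarding the dates with $\theta_t=0$, this contradicts (6). □

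***Proof of Lemma 3***

Under renewed uncertainty, let $\psi_t=\phi_t$ when $m_t(\phi)\le m_t(\phi')$, and $\psi_t=\phi'_t$ otherwise. This gives (7).

Under persistent uncertainty, let $b_t=m_t(\phi)\wedge m_t(\phi')$. Given $S$ and $\theta$, write $\sum_t\theta_tX_t=f+g$, where $f$ collects the dates with $m_t(\phi)\le m_t(\phi')$ and $g$ collects the others. The functions $e^{-f}$ and $e^{-g}$ are bounded and nonincreasing in $(X_t)_{t\in S}$. Association gives $\mathbb Ee^{-f-g}\ge\mathbb Ee^{-f}\,\mathbb Ee^{-g}$. By (5),

$$
\Lambda(f+g)\le\Lambda(f)+\Lambda(g)\le\mathbb E[\phi f]+\mathbb E[\phi'g]+D(\phi)+D(\phi'). \tag{14}
$$

Since $\mathbb E[\phi f]+\mathbb E[\phi'g]=\sum_t\theta_tb_t$, **Lemma 2** applies with $d=D(\phi)+D(\phi')$. □

***Proof of Lemma 4***

It suffices to replace any list $\phi^1,\dots,\phi^k$ by an ordered list without increasing $\sum_jJ_\mu(c,\phi^j)$ for any $c$. Under renewed uncertainty, sort the densities at each date by their mean weights, breaking ties by index. This operation is measurable and leaves the sum unchanged.

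Under persistent uncertainty, put $V_j(u)=\int_u^1\phi^j$. Let $V_{(1)}\le\dots\le V_{(k)}$ be the pointwise order statistics of these functions. They are absolutely continuous and decrease from 1 to 0, so each $\psi^j=-V_{(j)}'$ is a density.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. Hence, for almost every $u$, the vector $(\psi^j(u))_j$ is a permutation of $(\phi^j(u))_j$. It follows that $\sum_jD(\psi^j)=\sum_jD(\phi^j)$.

Let $u_t(x)=\inf\{u:X_t(u)>x\}$, with $\inf\emptyset=1$. Then

$$
m_t(\phi^j)=\int_0^\infty V_j(u_t(x))\,\mathrm dx,\qquad m_t(\psi^j)=\int_0^\infty V_{(j)}(u_t(x))\,\mathrm dx .
$$

Thus $m_t(\psi^j)$ is nondecreasing in $j$. Moreover, $\sum_{j\le i}m_t(\psi^j)\le\sum_{j\in I}m_t(\phi^j)$ whenever $|I|=i$, with equality for $i=k$. Therefore $\psi^j\in\mathbb B$, and $(m_t(\psi^j))_j$ majorizes $(m_t(\phi^j))_j$. Karamata's inequality for concave functions gives

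$$
\sum_jU_t\big(c_tm_t(\psi^j)\big)\le\sum_jU_t\big(c_tm_t(\phi^j)\big).
$$

Integration in $t$ completes the proof. □

***Proof of Lemma 5***

If $\bar c=0$, then (8) reads $\rho U(0)\le U(0)$. Assume $\bar c>0$.

*Case (a).* First let $\rho=1$ and $w\equiv1$. Put $P(\tau)=U'(\bar c\,m(\tau))$ where $m(\tau)>0$, and $P(\tau)=0$ elsewhere. We claim that

$$
P(\tau)\big(m(\tau)\wedge m(\omega)\big)\le P(\omega)m(\omega).
$$

If $0<m(\omega)\le m(\tau)$, this follows from concavity. If $0<m(\tau)\le m(\omega)$, it follows from elasticity. Otherwise its left side is zero. Integrating in $\omega$ gives $P(\tau)\hat m(\tau)\le q:=\int_0^1Pm$. The tangent inequality now yields

$$
U\big(c(\tau)\hat m(\tau)\big)\le U\big(\bar c\,m(\tau)\big)+q\,c(\tau)-\bar c\,P(\tau)m(\tau).
$$

This also holds where $m(\tau)=0$, because $\hat m(\tau)=0$ there. The last two terms cancel on integration, which proves (8).

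For general $\rho w\le1$, concavity and $U(0)\ge0$ give $\rho w\,U(c\hat m)\le U(\rho wc\,\hat m)$. Apply the preceding result to the function $\rho wc$.

*Reduction for cases (b) and (c).* We have

$$
U(x)=U(0)+\int_{(0,\infty]}(x\wedge b)\,\pi(\mathrm db),
$$

where the non-negative measure $\pi$ is defined by $\pi((x,\infty])=U'(x)$. Inequality (8) is linear in $U$ and holds for non-negative constants. The case $b=\infty$ follows from finite $b$ by monotone convergence. Rescaling $c$, we may therefore take $U(x)=x\wedge1$. Rescaling $c$ and $m$ by reciprocal factors, we may also take $\rho\bar c=1$.

Let $s$ be the measure of $\{m>1\}$, and let $a=\int_{\{m\le1\}}m$. The right side of (8) equals $a+s$. Put $g=(1-a/\hat m)_+$, with $g=0$ where $\hat m=0$. Then

$$
(c\hat m)\wedge1\le ac+g.
$$

This is immediate if $\hat m\le a$. Otherwise the right side is a convex combination of $c\hat m$ and 1. Since $\rho\int acw=a$, it suffices to prove

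$$
\int_0^1gw\le s/\rho. \tag{15}
$$

If $s=0$, then $\hat m\le a$ and $g=0$. Assume $s>0$. If $a=0$, then $g=0$ almost everywhere on $\{m\le1\}$, and the integral estimates over that set below are trivial. We may thus take $a>0$ in those estimates.

*Case (b).* On $\{m\le1\}$ we have $\hat m\le a+sm$, and hence $g\le sm/a$. The integral of $g$ over this set is at most $s$. Its integral over $\{m>1\}$ is also at most $s$, because $g\le1$. This proves (15).

*Case (c).* Up to a point, $\{m\le1\}=[0,1-s)$. The function $\hat m(\tau)=\int_0^\tau m+(1-\tau)m(\tau)$ is nondecreasing, and almost everywhere

$$
\frac{\mathrm d}{\mathrm d\tau}\left(\frac1{1-\tau}\int_0^\tau m\right)=\frac{\hat m(\tau)}{(1-\tau)^2}.
$$

The measure $\sigma(\mathrm d\tau)=s(1-\tau)^{-2}\mathrm d\tau$ on $[0,1-s)$ therefore satisfies

$$
\int\hat m\,\mathrm d\sigma=a. \tag{16}
$$

On $[0,1-s)\cap[0,2/3]$, we have $w\,\mathrm d\tau=\mathrm d\sigma/(2s)$.

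Suppose that $s\ge1/3$. We use $g\le\hat m/(4a)$ on $[0,1-s)$ and $g\le1$ elsewhere. By (16),

$$
\int_0^1gw\le\frac1{8s}+\Big(\frac32-\frac1{2s}\Big)=\frac32\Big(1-\frac1{4s}\Big)\le\frac32s .
$$

Suppose that $s<1/3$. Let $A=\{\tau\le2/3:\hat m(\tau)>a\}$ and $\eta=\sigma(A)$. We may assume $\eta>0$. Let $M$ be the $\sigma$-average of $\hat m$ over $A$. The interval $(2/3,1-s)$ has $\sigma$-measure $1-3s$, and $\hat m\ge M$ on it. Hence (16) gives $M(\eta+1-3s)\le a$. By Jensen's inequality,

$$
\int_0^1gw=\frac1{2s}\int_A\Big(1-\frac a{\hat m}\Big)\mathrm d\sigma\le\frac{\eta}{2s}\Big(1-\frac aM\Big)\le\frac{\eta(3s-\eta)}{2s}\le\frac98s .
$$

Thus (15) holds in both ranges. □

***Proof of Proposition 2***

Let $\hat\phi^\tau=\int_0^1\psi^{\tau,\omega}\,\mathrm d\omega$. This is a finite convex combination of elements of $\mathbb B$, and it takes finitely many values as $\tau$ varies. For each value, choose a maximizer $c^\tau$ of $W(\cdot,\hat\phi^\tau)$. With $c^0$ from **Assumption 1**, define

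$$
c^*=\rho\int_0^1c^\tau w(\tau)\,\mathrm d\tau+(1-\rho)c^0\in\mathbb A .
$$

Fix $t$ and take $m(\omega)=m_t(\phi^\omega)$ and $c(\tau)=c_t^\tau$ in (8). We have $m_t(\hat\phi^\tau)\le\hat m(\tau)$ and $c_t^*\ge\rho\bar c$. Also, $G(c^*)\ge\rho\int G(c^\tau)w(\tau)\,\mathrm d\tau$. Using the monotonicity of $U_t$ and integrating in $t$, we obtain

$$
\rho\int_0^1W(c^\tau,\hat\phi^\tau)w(\tau)\,\mathrm d\tau\le\int_0^1W(c^*,\phi^\omega)\,\mathrm d\omega. \tag{17}
$$

By the definition of $\Phi^+$ and the convexity of $\mathbb D$, for each $\tau$,

$$
\Phi^+\!\Big(\frac\mu{\rho L}\Big)\le W(c^\tau,\hat\phi^\tau)+\frac\mu{\rho L}\int_0^1\mathbb D(\psi^{\tau,\omega})\,\mathrm d\omega .
$$

Multiply by $\rho w(\tau)$ and integrate. By (17) and (9), the resulting right side is at most $\int_0^1J_\mu(c^*,\phi^\omega)\,\mathrm d\omega$. Inequality (4) gives (10). □

***Proof of Theorem 1 and Corollary 1***

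Take the list of **Lemma 1**, and obtain $\psi^{\tau,\omega}$ by applying **Lemma 3** to $\phi^\tau$ and $\phi^\omega$. Then (9) holds with $w\equiv1$ and $L=2$. For part (a), apply **Proposition 2** with $\rho=1/2$ and **Lemma 5(b)**. For part (b), apply it with $\rho=1$ and **Lemma 5(a)**. Let $\varepsilon\to0$.

For the corollary, the proof of **Lemma 1** gives a list in $\{\mathbb D\le\delta\}$ with $\int_0^1W(c,\phi^\omega)\,\mathrm d\omega\le\Psi^-(\delta)+\varepsilon$ for all $c$. The same construction gives $\mathbb D(\hat\phi^\tau)\le2\delta$, so $\Psi^+(2\delta)\le W(c^\tau,\hat\phi^\tau)$ for every $\tau$. Now use (17) with $\rho=1$ and $w\equiv1$. □

***Proof of Theorem 2***

Take the ordered list of **Lemma 4** and set $\psi^{\tau,\omega}=\phi^{\tau\wedge\omega}$. If $\tau$ has density $w$ and $\omega$ is independent and uniform, then $\tau\wedge\omega$ has density

$$
\tilde w(v)=(1-v)w(v)+\int_v^1w .
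$$

Hence (9) holds whenever $\tilde w\le L$.

For part (a), take $w$ from **Lemma 5(c)**. Then $\tilde w=\frac32\mathbf 1_{[0,2/3]}$. Apply **Proposition 2** with $\rho=2/3$ and $L=3/2$.

For part (b), take the probability density

$$
w(\tau)=\min\Big\{\frac43,\ \frac1{3(1-\tau)^2}\Big\}.
$$

Then $\tilde w(v)=4/3$ for $v\le1/2$, and $\tilde w(v)=\frac83(1-v)\le4/3$ for $v\ge1/2$. Since $\frac34w\le1$, **Lemma 5(a)** and **Proposition 2** apply with $\rho=3/4$ and $L=4/3$. In both parts, let $\varepsilon\to0$. □

***Proof of Theorem 3***

Fix a finite set $S$, and let $F$ be the distribution function of $(\ln X_t)_{t\in S}$. Let $Z_t$ be unit exponential variables, independent of each other and of $X$. For $\xi\in\mathbb R^S$,

$$
\mathbb E\exp\Big(-\sum_te^{\xi_t}X_t\Big)=\Pr\big(e^{\xi_t}X_t\le Z_t\text{ for all }t\big)=\int_{\mathbb R^S}F(z-\xi)\prod_te^{z_t-e^{z_t}}\,\mathrm dz .
$$

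The integrand is jointly log-concave in $(z,\xi)$. By Prékopa's theorem, $\xi\mapsto\Lambda(\sum_te^{\xi_t}X_t)$ is convex.

Take the list $\phi^1,\dots,\phi^k$ of **Lemma 1**, and let $b_t=\prod_jm_t(\phi^j)^{1/k}>0$. Given $\theta_t>0$, put $\theta_t^j=\theta_tb_t/m_t(\phi^j)$. The geometric mean of $\theta_t^j$ over $j$ is $\theta_t$. Convexity and (5) give

$$
\Lambda\Big(\sum_t\theta_tX_t\Big)\le\frac1k\sum_j\Lambda\Big(\sum_t\theta_t^jX_t\Big)\le\sum_t\theta_tb_t+\frac1k\sum_jD(\phi^j).
$$

**Lemma 2** provides $\psi\in\mathbb B$ with $m_t(\psi)\le b_t$ for all $t$ and $D(\psi)\le\frac1k\sum_jD(\phi^j)$. By elasticity, $U_t(c_tb_t)\le\frac1k\sum_jU_t(c_tm_t(\phi^j))$. Hence $J_\mu(c,\psi)\le\Phi^-(\mu)+\varepsilon$ for every $c$. Letting $\varepsilon\to0$ gives $\Phi^+(\mu)\le\Phi^-(\mu)$. □

***Proof of Proposition 3***

The upper bound is immediate. By the weak continuity of $N_T$, the set $\mathbb A$ is weakly compact and metrizable, and $J_\mu(\cdot,\phi)$ is bounded and weakly upper semicontinuous. The proof of **Lemma 1** therefore applies to the compact convex set of lotteries. It gives (4) with the lottery value in place of $\Phi^-(\mu)$.

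Obtain $\psi^{\tau,\omega}$ from **Lemma 3**, whose proof does not involve $\mathbb A$ or $G$. Put $\hat\phi=\iint\psi^{\tau,\omega}\,\mathrm d\tau\,\mathrm d\omega$. Then $\mathbb D(\hat\phi)\le2\int_0^1\mathbb D(\phi^\omega)\,\mathrm d\omega$. Since $a\wedge b\le\sqrt{ab}$ and $2\beta\ge1$,

$$
m_t(\hat\phi)^\beta\le\Big(\int_0^1\sqrt{m_t(\phi^\omega)}\,\mathrm d\omega\Big)^{2\beta}\le\int_0^1m_t(\phi^\omega)^\beta\,\mathrm d\omega .
$$

Thus $J_{\mu/2}(c,\hat\phi)\le\int_0^1J_\mu(c,\phi^\omega)\,\mathrm d\omega$ for every $c$, which proves the lower bound. □

***Proof of Proposition 4***

We may center the Gaussian vector. Let $\Sigma$ be its covariance matrix, and let $B$ be a Brownian motion with covariance $\Sigma$. For a bounded Borel function $f$ of the vector, the Boué–Dupuis formula [21] states that

$$
\Lambda(f)=\inf_v\mathbb E\Big[f\Big(B_1+\int_0^1v_s\,\mathrm ds\Big)+\frac12\int_0^1v_s^\top\Sigma^{-1}v_s\,\mathrm ds\Big],
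$$

where $v$ ranges over the progressively measurable, square-integrable drifts.

Let $f$ and $g$ be bounded and nondecreasing. Given drifts $v^1$ and $v^2$, let $v$ be their coordinatewise minimum. Then $|v|^2\le|v^1|^2+|v^2|^2$, so the quadratic cost of $v$ is at most $\kappa$ times the sum of their costs. Using $v$ in the formula for $f+g$, and then optimizing over $v^1$ and $v^2$, gives

$$
\Lambda(f+g)\le\kappa\Lambda(f/\kappa)+\kappa\Lambda(g/\kappa).
$$

By truncation, this extends to non-negative nondecreasing $f$ and $g$. Substituting it for the first inequality in (14) gives (7) with the entropy bound multiplied by $\kappa$. The proof of **Theorem 1** now applies with $L=2\kappa$. □

# Appendix B: Extremal examples

This appendix proves **Proposition 1**. The sets $E$ and $\mathbb T$ are finite, $\lambda$ is counting measure, and $\nu=\phi p$ denotes the distorted distribution.

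Except in **Example 4**, we use benchmarks $p_\epsilon$ such that $\ln p_\epsilon(u)/\ln\epsilon\to d(u)$ as $\epsilon\to0$. Since $|\sum_u\nu_u\ln\nu_u|\le\ln|E|$,

$$
\frac{D(\nu/p_\epsilon)}{\ln(1/\epsilon)}\longrightarrow\sum_u\nu_ud(u)\quad\text{uniformly in }\nu .
$$

Hence $\Phi^\pm(\mu/\ln(1/\epsilon))$ converge to the values $\Phi_0^\pm(\mu)$ of the game with the linear penalty $\mu\sum_u\nu_ud(u)$. Any strict violation of an inequality in this limit game also occurs for small $\epsilon>0$.

In the two-type examples, the small type has probability $\epsilon$ and $d=1$, and the large type has $d=0$. We list weights in the order (small, large) and write $s$ for the $\nu$-probability of the large type.

***Example 1*** *(the constants $1/2$).* Let $k\ge4$ and $\mathbb T=\{1,\dots,k\}$. Let $u_1,\dots,u_k\in\{0,1\}$ be independent, each vanishing with probability $\epsilon$. Then $d(u)$ is the number of zeros. Set

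$$
X_t=\prod_{j\ne t}u_j,\qquad U_t(x)=\sqrt x,\qquad\mathbb A=\Big\{c\ge0:\sum_tc_t\le1\Big\},\qquad G=0 .
$$

The process $X$ is associated. We have $\max_cW=(\sum_tm_t)^{1/2}$, which is concave in $\nu$. Nature's minimum is therefore at a point mass, and

$$
\Phi_0^+(\mu)=\min\{\sqrt k,\,1+\mu,\,2\mu\}=2\mu\qquad(\mu\le1).
$$

Every plan has $c_j\le1/k$ for some $j$. The point mass whose only zero is at $j$ gives $\Phi_0^-(1)\le1+k^{-1/2}$. For any $\theta\in(1/2,1]$ and large $k$, this is smaller than $2\theta=\theta\Phi_0^+(1)=\Phi_0^+(\theta)$. This proves part (a).

***Example 2*** *(the constant $3/4$).* Take one date and two types, with $X=(0,1)$, $U(x)=2\sqrt x$, $\mathbb A=[0,1]$, and $G(c)=-c$. The objective is $2\sqrt{cs}-c+\mu(1-s)$. For $\mu\le2$,

$$
\Phi_0^+(\mu)=1\wedge\mu,\qquad\Phi_0^-(\mu)=\max_c\{(2\sqrt c)\wedge\mu-c\}=\mu-\mu^2/4 .
$$

At $\mu=1$ the ratio is $3/4$. For $\theta\in(1/2,1]$ and $\mu=1/\theta$, we have $\Phi_0^-(\mu)<1=\Phi_0^+(\theta\mu)$. For $\mu<1$, the min–max distortion is $s=0$. The best response to it is $c=0$, which guarantees nothing.

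***Example 3*** *(the constant $2/3$).* Take two dates and two types, with $X_1=(0,1)$ and $X_2=(1,M)$ for $M>1$. Let $U_t(x)=x\wedge1$, $\mathbb A=[0,1]^2$, $G(c)=-(c_1+c_2)/2$, and $\mu=1$. The maximum of the objective over $c$ is

$$
(s-\tfrac12)_++1-\frac1{2(1+(M-1)s)}+(1-s).
$$

This function is concave on $[0,1/2]$ and increasing on $[1/2,1]$. Comparing $s=0$ and $s=1/2$ gives $\Phi_0^+(1)=\frac32-\frac1{M+1}$.

For any plan, the average of the objective at $s=0$ and $s=1$ equals $\frac12((Mc_2)\wedge1)+\frac12\le1$. Thus $\Phi_0^-(1)\le1$. Letting $M\to\infty$ and using **Example 2** proves part (b).

***Example 4*** *(no association).* Keep $\mathbb T$, $U$, $\mathbb A$, and $G$ from **Example 1**. Let $p$ be uniform on $\{1,\dots,k\}$, and let $X_t(u)=\mathbf 1\{t=u\}$. Since $\sum_tm_t=1$, we have $\Phi^+\equiv1$. On the other hand, $\Phi^-(\mu)\le k^{-1/2}+\mu\ln k$, which can be made arbitrarily small.

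***Example 5*** *(no elasticity).* Given $\theta\in(0,1]$, choose $0<\gamma<\theta$. Take one date and two types, with $X=(1,4)$, $U(x)=x\wedge1$, $\mathbb A=[0,1]$, and $G(c)=-\gamma c$. The maximum over $c$ is $1-\gamma/(1+3s)+\mu(1-s)$, which is concave in $s$. Hence

$$
\Phi_0^+(\theta/2)=\min\{1-\gamma+\theta/2,\ 1-\gamma/4\}>1-\gamma/2 .
$$

Averaging the objective at $s=0$ and $s=1$ with weights $\gamma$ and $1-\gamma$ gives $\Phi_0^-(1/2)\le1-\gamma/2$. Since $\Phi^+$ is nondecreasing in $\mu$, this also excludes $\theta>1$. Together with **Example 4**, it proves part (c). □

# References

[1] H. Yoshioka, Optimal harvesting policy for biological resources with uncertain heterogeneity for application in fisheries management, arXiv:2305.08361.

[2] L. P. Hansen, T. J. Sargent, Robust control and model uncertainty, Amer. Econ. Rev. 91 (2001) 60–66.

[3] H. Yoshioka, Fishery resources management, arXiv:2410.05688.

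[4] H. Yoshioka, Y. Yoshioka, M. Tsujimura, Tractable fish growth models considering individual differences with an application to the fish *Plecoglossus altivelis altivelis*, arXiv:2412.20076.

[5] H. Yoshioka, Y. Yoshioka, M. Tsujimura, A. Hashiguchi, Mathematical model for sustainable fisheries resource management accounting for size spectrum, arXiv:2602.07511.

[6] M. R. Sheriff, P. Mohajerin Esfahani, Nonlinear distributionally robust optimization, arXiv:2306.03202.

[7] F. Delarue, P. Lavigne, Robust mean field control: stochastic maximum principle and variational mean field games, arXiv:2604.21641.

[8] K.-M. Aigner, M. Betz, F. Rösel, L. Weidner, The value of information and the distributionally robust solution, arXiv:2612.39687.

[9] D. Bertsimas, V. Goyal, On the power of robust solutions in two-stage stochastic and adaptive optimization problems, Math. Oper. Res. 35 (2010) 284–305.

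[10] D. Bertsimas, L. Na, B. Stellato, I. Wang, The benefit of uncertainty coupling in robust and adaptive robust optimization, arXiv:2302.10369.

[11] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[12] J. D. Esary, F. Proschan, D. W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466–1474.

[13] M. Madiman, J. Melbourne, C. Roberto, Four function theorems through optimal transport and entropic analogs, arXiv:2512.19003.

[14] Convex-order minorants and Gaussian correlation inequalities, preprint, arXiv:2612.29273.

[15] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, 1983, 235–257.

[16] Y. Li et al., Polyhedral instability governs regret in online learning, arXiv:2605.13692.

[17] T. Roughgarden, É. Tardos, How bad is selfish routing?, J. ACM 49 (2002) 236–259.

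[18] J. Bulow, P. Klemperer, Auctions versus negotiations, Amer. Econ. Rev. 86 (1996) 180–194.

[19] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[20] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[21] M. Boué, P. Dupuis, A variational representation for certain functionals of Brownian motion, Ann. Probab. 26 (1998) 1641–1659.
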